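\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of Posterior Donor-Set Consistency\\ in Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Bayesian synthetic control can select its own donors if its prior charges every face of the simplex of weights. Lee, Lim, Kim and Wang (2026) proved that, with Dirichlet priors on the faces, the posterior probability of the true donor set tends to one. In this paper, we give a short proof of their theorem, for every Dirichlet parameter and every true weight vector. We write the posterior as the prior conditioned on an ellipsoid of random radius. The triangle inequality places this ellipsoid between two boxes centered at the true weights, and the prior mass of a small box can be read off from the Dirichlet density. One inequality then controls all incorrect donor sets together. The same argument gives the exact order of the Bayes factors for redundant donors and allows an unknown error variance.
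\end{abstract}

\section{Introduction}

To judge an intervention, we need some account of how events would have unfolded without it. The Synthetic Control Method (SCM) of \citet{abadie2003} and \citet{abadie2010} supplies one by averaging untreated units, called donors, with nonnegative weights that sum to one. The list of donors that receive positive weight is an important part of the analysis, so it is natural to ask whether the data can recover it.

Recent Bayesian methods treat this list as a parameter. \citet{xu2025} combine spike-and-slab selection with weights that may deviate from the simplex. \citet{lee2026} keep the weights on the simplex, using a Gamma--Bernoulli prior that induces a Dirichlet distribution on each face. Their main theoretical result, Theorem~3.3 of that paper, states that the posterior selects the true donor set as the pre-intervention period grows.

The difficulty in this result comes from redundant donors. The true weight vector lies on the boundary of every larger face, where the Dirichlet density may vanish or be infinite. The classical approximation of the marginal likelihood by \citet{schwarz1978} is therefore unavailable, and \citet{lee2026} replace it with a sequence of likelihood bounds and a boundary integral estimate.

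In this paper, we prove their theorem by comparing the prior probabilities of two boxes. The Gaussian likelihood of a weight vector is proportional to the probability that it falls in an ellipsoid of random radius around the least-squares estimate. The noise only moves the center of this ellipsoid, so the triangle inequality is enough to control it. The proof consists of one lemma on boxes and one comparison, and it invokes no theorem from Bayesian asymptotics.

Our argument is related to several lines of earlier work. That model selection is governed by the prior mass near the truth is a known principle \citep{ghosal2008,watanabe2009,yang2017}, and the closest general result is that of \citet{marin2014}. The random radius is the auxiliary variable of slice sampling \citep{damien1999,neal2003}. It can also be viewed as the probabilistic acceptance step of \citet{wilkinson2013} in approximate Bayesian computation, where acceptance events are commonly analyzed by the triangle inequality \citep{frazier2018}. Our contribution is to combine these ideas into a direct proof for the simplex prior.

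Section~2 fixes the notation and reviews the existing arguments. Section~3 states the model and the theorem, followed by two by-products, and Section~4 concludes. Appendix~\ref{app:proof} contains the entire proof of the theorem. The by-products are proved in Appendix~\ref{app:extra}.

\section{Review of existing consistency arguments}

\subsection{Notation}

There are $J\ge2$ candidate donors, with $J$ fixed, and $n$ pre-intervention periods. (For $J=1$ there is nothing to select.) The vector $y\in\mathbb R^n$ holds the outcomes of the treated unit, and the nonrandom matrix $X\in\mathbb R^{n\times J}$ holds those of the donors. A donor set is a nonempty $S\subseteq\{1,\ldots,J\}$. Its columns form the matrix $X_S$, and its simplex face is
\[
\Delta_S=\Big\{w\in[0,1]^J:\ \sum_{j}w_j=1,\ \ w_j=0\text{ for }j\notin S\Big\}.
\]
We write $S^*$ for the true donor set, $d=|S^*|-1$ for the dimension of its face, $\alpha$ for the Dirichlet parameter, and $\|\cdot\|$ for the Euclidean norm. In \citet{lee2026}, our $n,y,X,\alpha$ are denoted by $T_0,y_1^-,Y_0^-,\alpha_u$.

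\subsection{Marginal likelihood bounds by \citet{lee2026}}

The original proof estimates the marginal likelihood $m_S$ of each face. For $S=S^*$, it expands the likelihood on a shrinking neighborhood of the true weights to get a lower bound. For $S\nsupseteq S^*$, it uses a separation assumption and a uniform bound on the cross term between noise and signal. For $S\supsetneq S^*$, it absorbs the cross term into the quadratic term and splits the resulting integral into a near part and a far part. A separate lemma treats the near part through a nonlinear change of variables, with bounds on the distortion of distances and on the Jacobian, followed by Gaussian and Gamma integrals. This last case yields $m_S/m_{S^*}=O_{P^*}(n^{-\alpha|S\setminus S^*|/2})$, so the exponents that appear below are already present in their work.

\subsection{General model selection results}

\citet{marin2014} show that, for models compatible with the truth, the order of a marginal likelihood is set by an effective dimension, namely the exponent in the prior mass of small balls. Dirichlet parameters enter such exponents in the study of overfitted mixtures by \citet{rousseau2011}. To use the theorem of \citet{marin2014} here, one would have to verify four conditions, including a prior mass estimate like our Lemma~\ref{lem:box} and a local lower bound on likelihood ratios, and then rely on the proof of that theorem. We pass from the prior mass estimate to the conclusion directly. The martingale theorem of \citet{doob1949} offers another route, but it gives consistency only for almost every weight vector under the prior.

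\section{Consistency of Bayesian donor set selection}

\subsection{Model}

The pre-intervention model of \citet{lee2026} is
\[
y\mid w\sim N(Xw,\sigma^2I_n),
\]
with $\sigma^2>0$ known. Their weights are $w_j=u_j\gamma_j/\sum_i u_i\gamma_i$, where the $u_j$ are i.i.d.\ Gamma variables of shape $\alpha$, independent of the inclusion indicators $\gamma_j\in\{0,1\}$. The selected set is $S_\gamma=\{j:\gamma_j=1\}$. As in their proof, only nonempty sets are considered, and we normalize the probabilities $\pi(S)=P(S_\gamma=S)$ to sum to one over these sets. Given $S_\gamma=S$, the vector $w$ has the Dirichlet density
\begin{equation}\label{eq:dir}
\pi_S(w)=\frac{\Gamma(|S|\alpha)}{\Gamma(\alpha)^{|S|}}\prod_{j\in S}w_j^{\alpha-1},
\qquad w\in\Delta_S.
\end{equation}
As usual, this is a density with respect to Lebesgue measure in any $|S|-1$ of the coordinates in $S$, and it denotes a point mass when $|S|=1$.

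\subsection{Posterior donor-set consistency}

We work under the conditions of \citet{lee2026} and keep their labels.

\begin{assumption}\label{ass}
The data and the prior satisfy the conditions below.
\begin{enumerate}
\item[(A1)] Under the true law $P^*$, $y=Xw^*+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, where $w^*\in\Delta_{S^*}$ and $w_j^*>c_w>0$ for all $j\in S^*$.
\item[(A2)] For each donor set $S$, the matrix $X_S^\top X_S/n$ has a positive definite limit.
\item[(A3)] For some $c_0>0$, we have $\|X(w-w^*)\|^2\ge c_0n$ whenever $w\in\Delta_S$ and $S\nsupseteq S^*$.
\item[(A4)] Each donor set $S$ has $\pi(S)>0$ and $\pi(S)/\pi(S^*)=O(1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Posterior donor-set consistency; \citealp{lee2026}]\label{thm}
Fix any $\alpha>0$. Under Assumption~\ref{ass}, the posterior $\Pi(\cdot\mid y,X)$ satisfies
\[
\Pi(S_\gamma\ne S^*\mid y,X)=O_{P^*}(n^{-\alpha/2}).
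\]
In particular, $\Pi(S_\gamma=S^*\mid y,X)\to1$ in $P^*$-probability as $n\to\infty$.
\end{theorem}

The rate has a simple explanation. A box of radius $r$ around $w^*$ has prior mass of order $r^d$, to which the incorrect donor sets contribute only $O(r^{d+\alpha})$, and the data resolve distances of order $r=n^{-1/2}$. Appendix~\ref{app:proof} turns this into a proof. Condition (A3) is never used there. Indeed, it follows from (A1) and (A2) for large $n$, since omitting a true donor forces $\|w-w^*\|>c_w$.

The proof also has two by-products, which are not needed for the theorem. The first recovers the bounds of \citet{lee2026} for individual faces and shows that their exponent is exact, in line with the theory of \citet{marin2014}. The second covers the variance prior of their full hierarchical model.

\begin{proposition}[Exact rates and unknown variance]\label{prop}
Let Assumption~\ref{ass} hold.
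\begin{enumerate}
\item[(i)] If $S\supsetneq S^*$, then $n^{\alpha|S\setminus S^*|/2}\,m_S/m_{S^*}$ and its reciprocal are both $O_{P^*}(1)$. If $S\nsupseteq S^*$, then $m_S/m_{S^*}=O_{P^*}(e^{-cn})$ for some $c>0$.
\item[(ii)] Theorem~\ref{thm} remains true if the error variance is unknown and has a fixed inverse-gamma prior $\mathrm{IG}(a_\epsilon,b_\epsilon)$, independent of $(S_\gamma,w)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have derived the donor-set consistency theorem of \citet{lee2026} from the prior mass of boxes and the triangle inequality. The noise enters the proof of Theorem~\ref{thm} only through the length of its projection onto the span of the donors. For centered noise with covariance $\Sigma_n$, this length has second moment at most $J\lambda_{\max}(\Sigma_n)$. The same posterior is therefore consistent under non-Gaussian or serially correlated errors, provided that $\lambda_{\max}(\Sigma_n)$ stays bounded.

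Like the original theorem, our result concerns a fixed donor pool and the model without a Gaussian process term. An extension to a growing pool would require keeping track of how the constants depend on $J$, and we do not pursue it here.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:proof}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $r$, $n$ or $y$. Fix one true donor $k\in S^*$, and put
\[
\delta(w)=\max_{j\ne k}|w_j-w_j^*|,\qquad r_0=\frac{c_w}{2J}<1.
\]
If the coordinates of $w\in\mathbb R^J$ sum to one, then $|w_k-w_k^*|\le(J-1)\delta(w)$, and so
\begin{equation}\label{eq:norm}
\delta(w)\le\|w-w^*\|\le J\delta(w).
\end{equation}
We begin with the prior probability of the box $\{\delta(w)\le r\}$.

\begin{lemma}[Prior mass of a box]\label{lem:box}
Under the prior,
\begin{align}
P(\delta(w)\le r)&\gtrsim\pi(S^*)\,r^d &&\text{for }0<r\le r_0,\label{eq:lower}\\
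P(\delta(w)\le r,\ S_\gamma\ne S^*)&\lesssim r^{d+\alpha} &&\text{for all }r>0.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
For $r>r_0$, the bound \eqref{eq:upper} holds because a probability is at most $1\le(r/r_0)^{d+\alpha}$. Let $r\le r_0$. By \eqref{eq:norm}, any $w$ with $\sum_jw_j=1$ and $\delta(w)\le r$ has $w_j>c_w/2$ for all $j\in S^*$. Hence only sets $S\supseteq S^*$ contribute, and in the coordinates $(w_j)_{j\in S\setminus\{k\}}$ the set $\{w\in\Delta_S:\delta(w)\le r\}$ is the whole box
\[
\prod_{j\in S^*\setminus\{k\}}[w_j^*-r,\,w_j^*+r]\ \times\prod_{j\in S\setminus S^*}[0,r].
\]
On this box $w_j\in[c_w/2,1]$ for $j\in S^*$, so the corresponding factors of \eqref{eq:dir} are $\asymp1$. Thus
\begin{equation}\label{eq:face}
P(\delta(w)\le r\mid S_\gamma=S)
\asymp r^d\Big(\int_0^r t^{\alpha-1}\,dt\Big)^{|S\setminus S^*|}
\asymp r^{d+\alpha|S\setminus S^*|}.
\end{equation}
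Multiply by $\pi(S)$. The term $S=S^*$ gives \eqref{eq:lower}, and the sum over $S\supsetneq S^*$ gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $H$ be the orthogonal projection onto the column space of $X$, and set
\[
Z=\|H\epsilon\|,\qquad D(w)=\|X(w-w^*)-H\epsilon\|.
\]
By Pythagoras' theorem, $\|y-Xw\|^2=D(w)^2+\|(I-H)\epsilon\|^2$, so the likelihood is proportional to $e^{-D(w)^2/(2\sigma^2)}$.

Hold the data fixed. Under $P$, draw $(S_\gamma,w)$ from the prior and, independently, a radius $R>0$ with $P(R\ge t)=e^{-t^2/(2\sigma^2)}$ for $t\ge0$. Given $(S_\gamma,w)$, the event $A=\{D(w)\le R\}$ has probability $e^{-D(w)^2/(2\sigma^2)}$. By Bayes' rule, the posterior is therefore $P(\cdot\mid A)$.

By \eqref{eq:norm} and (A2) for the full donor pool, there are constants $a,b>0$ such that, for large $n$,
\[
a\sqrt n\,\delta(w)\le\|X(w-w^*)\|\le b\sqrt n\,\delta(w)
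\]
on the simplex. The triangle inequality now gives
\begin{equation}\label{eq:sandwich}
\Big\{\delta(w)\le\frac1{b\sqrt n},\ R\ge Z+1\Big\}
\ \subseteq\ A\ \subseteq\
\Big\{\delta(w)\le\frac{R+Z}{a\sqrt n}\Big\}.
\end{equation}
Take $n$ so large that also $1/(b\sqrt n)\le r_0$. Applying \eqref{eq:upper} conditionally on $R$ in the numerator, and \eqref{eq:lower} with the independence of $R$ in the denominator, we obtain
\begin{equation}\label{eq:main}
\Pi(S_\gamma\ne S^*\mid y,X)
=\frac{P(A,\ S_\gamma\ne S^*)}{P(A)}
\lesssim\frac{n^{-(d+\alpha)/2}\,E_R[(R+Z)^{d+\alpha}]}{\pi(S^*)\,n^{-d/2}\,P(R\ge Z+1)}
=\frac{g(Z)}{\pi(S^*)}\,n^{-\alpha/2},
\end{equation}
where $E_R$ averages over $R$ alone, and $g(z)=E_R[(R+z)^{d+\alpha}]/P(R\ge z+1)$ is a finite increasing function that does not depend on $n$.

Under $P^*$, the mean of $Z^2$ is $\sigma^2\operatorname{tr}H\le\sigma^2J$. Hence $Z$, and with it $g(Z)$, is $O_{P^*}(1)$. Finally, $1/\pi(S^*)=\sum_S\pi(S)/\pi(S^*)=O(1)$ by (A4).
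\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:extra}

We keep the notation of Appendix~\ref{app:proof}.

\begin{proof}[Proof of (i)]
Up to a factor common to all $S$, the marginal likelihood $m_S$ equals $P(A\mid S_\gamma=S)$. Let $S\supseteq S^*$ and $\kappa=d+\alpha|S\setminus S^*|$. The upper bound in \eqref{eq:face} extends to all $r>0$ as before, so \eqref{eq:sandwich} gives
\[
n^{-\kappa/2}\,P(R\ge Z+1)\lesssim P(A\mid S_\gamma=S)\lesssim n^{-\kappa/2}\,E_R[(R+Z)^\kappa].
\]
Since $Z=O_{P^*}(1)$, comparing these bounds for $S$ and for $S^*$ proves the first claim.

If $S\nsupseteq S^*$, then $\delta(w)>r_0$ on $\Delta_S$, so $A$ forces $R\ge ar_0\sqrt n-Z$. With $P^*$-probability tending to one, $Z\le ar_0\sqrt n/2$, and then $P(A\mid S_\gamma=S)\le e^{-a^2r_0^2n/(8\sigma^2)}$. The second claim follows because $1/P(A\mid S_\gamma=S^*)=O_{P^*}(n^{d/2})$.
\end{proof}

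\begin{proof}[Proof of (ii)]
Integrating out the variance leaves a likelihood proportional to $(1+D(w)^2/V)^{-\nu}$, where
\[
\nu=a_\epsilon+n/2,\qquad V=2b_\epsilon+\|(I-H)\epsilon\|^2.
\]
Thus \eqref{eq:main} holds with the law of the radius changed to $P(R\ge t)=(1+t^2/V)^{-\nu}$ and with $g$ defined from this law.

Let $\sigma^2$ still denote the true variance, and put $q=d+\alpha$. For large $n$ we have $\|(I-H)\epsilon\|^2\sim\sigma^2\chi^2_{n-J}$, so $V/\nu\to2\sigma^2$ in probability. Hence $\sigma^2\le V/\nu\le3\sigma^2$ and $\nu\ge q$ with probability tending to one. For $x\ge0$, the quantity $(1+x/\nu)^\nu$ increases to $e^x$ as $\nu$ increases. On that event, therefore,
\[
e^{-t^2/\sigma^2}\le P(R\ge t)\le\Big(1+\frac{t^2}{3\sigma^2q}\Big)^{-q}
\qquad\text{for all }t\ge0.
\]
The right-hand side decays like $t^{-2q}$, which bounds $E_R[R^q]$ by a constant. Together with the left-hand side, this bounds $g$ by a fixed finite increasing function. So $g(Z)=O_{P^*}(1)$ again.
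\end{proof}

\end{document}
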